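\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{A Minty theorem with logarithmic loss of order for $n$-cyclically monotone operators in Euclidean spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} For $n\geq3$, an $n$-cyclically monotone operator need not have a maximal monotone extension of the same order. We prove that in $\R^d$ an extension theorem holds on arbitrary domains if the order is allowed to drop. If $S$ is $L$-Lipschitz, $S-\mu\Id$ is $m$-cyclically monotone with $0<\mu\leq L$, and $m\geq d\exp(720nL/\mu)$, then $S$ has an extension that is maximal monotone and $n$-cyclically monotone. For a general $m$-cyclically monotone operator the same holds for its resolvent average with the identity, of any weight $\lambda\in(0,1)$, provided that $m\geq d\exp(360n/\lambda)$. For fixed $d\geq3$ and $L/\mu\geq3$, the resulting order $n\asymp\log m$ is optimal. The nondegeneracy assumptions cannot be dropped: every infinite closed subset of a Banach space that is neither convex nor contained in a line carries, for each $m$, an $m$-cyclically monotone map with no $3$-cyclically monotone maximal monotone extension.

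\section{Introduction and preliminaries}

Our starting point is the paper \cite{BC} of Bo\c{t} and Csetnek, which continues work of Voisei \cite{V} and of Bauschke and Wang \cite{BW1} on versions of the Debrunner--Flor theorem \cite{DF} for $n$-cyclically monotone operators. The results of \cite{BW1,BC} add \emph{one} point to the graph of such an operator, under a hypothesis on its Fitzpatrick function of order $n$. For $n=2$ the hypothesis is automatic, so the step can be repeated indefinitely, and this leads to Minty's theorem \cite{Mi}. At the other end of the scale, Rockafellar's theorem \cite{R} extends every cyclically monotone operator to one that is maximal monotone and still cyclically monotone.

In between, the process can get stuck. Bartz, Bauschke, Borwein, Reich and Wang \cite{BBBRW} showed that a maximal $3$-cyclically monotone operator need not be maximal monotone, and explicit examples were given in \cite{BW2,BuC}. One is thus led to ask how much cyclic monotonicity can be kept. If $S$ is $m$-cyclically monotone, for which $n$ does it have a maximal monotone extension that is $n$-cyclically monotone?

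We answer this question in $\R^d$, $d\geq3$, for maps that are $L$-Lipschitz and remain $m$-cyclically monotone after subtracting $\mu\Id$. For fixed $d$ and fixed $L/\mu\geq3$, the best order that can be guaranteed is $\log m$, up to constant factors (Theorems \ref{exact} and \ref{sharp}). The positive half holds in every finite dimension and assumes nothing about the size or shape of the domain. It comes from a theorem on arbitrary set-valued $m$-cyclically monotone operators in $\R^d$, whose graphs become extendable, for large $m$, after a linear change of coordinates close to the identity (Theorem \ref{main}). To our knowledge, no extension theorem of this kind was available. We also show that, without nondegeneracy or change of coordinates, no finite $m$ guarantees even $n=3$. This failure occurs on every infinite closed domain that is neither convex nor collinear, in any Banach space, and so already in the plane (Theorem \ref{domains}).

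The rest of this section fixes notation and rewrites the problem in terms of the Cayley transform. Section 2 contains the extension theorems and Section 3 the two results on their optimality. Section 4 lists some questions that we leave open.

\subsection{$n$-cyclically monotone operators}

Let $X$ be a real Banach space with dual $X^*$. We write $G(S)$ and $D(S)$ for the graph and the domain of $S:X\rightrightarrows X^*$, and all graphs are assumed nonempty. For an integer $n\geq2$, the operator $S$ is \emph{$n$-cyclically monotone}, or \emph{$n$-monotone}, if
\begin{equation}\label{cyc}
\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\leq0\quad\mbox{whenever }(x_i,x_i^*)\in G(S),\ x_{n+1}=x_1 .
\end{equation}
Points may be repeated, so \eqref{cyc} then holds for shorter cycles as well. Monotonicity is the case $n=2$, and \emph{cyclic monotonicity} means that \eqref{cyc} holds for all $n$. By \cite{R}, the graph of a cyclically monotone operator is contained in that of $\partial f$ for some proper, convex and lower semicontinuous $f$, and $\partial f$ is maximal monotone.

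We call $T$ a \emph{Minty extension of order $n$} of $S$ if $G(S)\subseteq G(T)$ and $T$ is both maximal monotone and $n$-monotone.

\begin{remark}\label{convex}\rm
The difficulty lies with nonconvex domains. Let $X$ be a Hilbert space. The Fitzpatrick function $F_{T,n}(x,x^*)$ of \cite{BBBRW} equals $\langle x^*,x\rangle$ plus the supremum of the sums in \eqref{cyc} over the cycles formed by $(x,x^*)$ and $n-1$ points of $G(T)$. By \cite[Theorem 3.2]{BW1}, if $T$ is $n$-monotone and $F_{T,n}^*(x^*,x)\geq\langle x^*,x\rangle$ everywhere, then for each $w\in X$ there is $x\in\cl\co D(T)$ such that $G(T)\cup\{(x,w-x)\}$ is $n$-monotone.

The hypothesis holds when $D(T)$ is closed and convex. For $x\in D(T)$ one tests the conjugate at a point $(x,s^*)\in G(T)$, and for other $x$ the conjugate is $+\infty$ by \cite[Proposition 2.6]{BW1}. Hence, if $S$ is $n$-monotone with closed convex domain and $T$ is maximal among its $n$-monotone extensions with the same domain, then $\Id+T$ is onto. So $T$ is a Minty extension of order $n$.
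\end{remark}

A monotone operator $T$ is \emph{paramonotone} if $(x,x^*),(y,y^*)\in G(T)$ and $\langle x^*-y^*,x-y\rangle=0$ imply $(x,y^*)\in G(T)$. It is well known that an operator $T$ which is maximal monotone and $3$-monotone is paramonotone. Indeed, for such pairs and any $(z,z^*)\in G(T)$, the inequality \eqref{cyc} for the cycle $x,y,z$ reads $\langle y^*-z^*,x-z\rangle\geq0$.

\subsection{The Cayley transform}

Let now $X=X^*=\R^d$ with the Euclidean norm, and let $B(x,r)$ denote a closed ball. The \emph{Cayley transform} of a monotone operator $S$ is the map $V_S=2(\Id+S)^{-1}-\Id$, that is,
$$V_S(x+x^*)=x-x^*,\qquad (x,x^*)\in G(S).$$
By Minty's theorem \cite{Mi}, $S\mapsto V_S$ is a bijection between monotone operators and nonexpansive maps defined on subsets of $\R^d$, and $S$ is maximal monotone exactly when $V_S$ is defined everywhere. By Moreau's theorem \cite{Mo}, $V_{\partial f}$ is the gradient of a $C^1$ function whenever $f$ is proper, convex and lower semicontinuous.

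For $V:U\to\R^d$ and a cycle $\uu=(u_1,\dots,u_n)$ in $U\subseteq\R^d$, with $u_{n+1}=u_1$, put
$$E(\uu)=\sum_{i=1}^n\|u_{i+1}-u_i\|^2,\qquad I(V,\uu)=\frac12\sum_{i=1}^n\langle Vu_i+Vu_{i+1},u_{i+1}-u_i\rangle ,$$
and let $V\uu$ be the image cycle. For $x_i=(u_i+Vu_i)/2$ and $x_i^*=(u_i-Vu_i)/2$, summation by parts gives
\begin{equation}\label{identity}
\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle=-\frac18\Big(4I(V,\uu)+E(\uu)-E(V\uu)\Big).
\end{equation}
Given $L>0$, we say that $V$ is \emph{$(n,L)$-admissible} if
\begin{equation}\label{adm}
4|I(V,\uu)|+\frac1L E(V\uu)\leq L\,E(\uu)\quad\mbox{for all cycles $\uu$ of $n$ points in }U.
\end{equation}
Reversing a cycle changes the sign of $I$ and preserves $E$. Thus \eqref{identity} yields the following form of the resolvent description of $n$-monotonicity (cf. \cite{BBBRW}).

\begin{proposition}\label{cayley}
A map $V$ is $(n,L)$-admissible if and only if $V/L$ is the Cayley transform of an $n$-monotone operator.
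\end{proposition}

An $(n,L)$-admissible map is $L$-Lipschitz and is $(n,L')$-admissible for all $L'\geq L$. Admissibility is preserved by pointwise limits.

Finally, for $\lambda\in[0,1)$ let $S_\lambda$ be the \emph{resolvent average} \cite{BBMW} of $S$ and $\Id$ with weights $1-\lambda$ and $\lambda$. Equivalently, $V_{S_\lambda}=(1-\lambda)V_S$, or
$$G(S_\lambda)=\Big\{\Big(x+\frac\lambda2(x^*-x),\ x^*+\frac\lambda2(x-x^*)\Big):(x,x^*)\in G(S)\Big\}.$$
In particular, $S_0=S$.

\section{Extension results}

The construction has three steps. We interpolate the Cayley transform by gradient fields on well separated pieces of its domain. We then average these fields over many positions and scales, which produces an extension with small curl. Finally, we convert small curl into admissibility.

\begin{lemma}\label{net}
Let $V:Z\to\R^d$ be $(m,1)$-admissible, where the distances between distinct points of $Z$ lie in $[r,R]$, $0<r\leq R$. If $\eps>0$ and $m\geq1+10R^2/(\eps r^2)$, then $V$ extends to a $(1+\eps)$-Lipschitz gradient field on $\R^d$.
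\end{lemma}

\begin{proof}
Fix $z_0\in Z$ and give the step from $u\in Z$ to $u'\in Z$ the weight
$$2\langle Vu+Vu'-2Vz_0,u'-u\rangle+\|Vu'-Vu\|^2-\|u'-u\|^2 .$$
Since $V$ is nonexpansive, each step weighs at least $-5R^2$. A cycle $\uu$ has total weight $4I(V,\uu)+E(V\uu)-E(\uu)$, which is nonpositive if it has at most $m$ points. A path of at most $m-1$ steps can be closed by one more step, so it weighs at most $5R^2$.

Consider a cycle $\uu$ of $k>m$ points in which consecutive points are distinct. It splits into at most $2k/(m-1)$ such paths. Its weight is therefore at most
$$\frac{10kR^2}{m-1}\leq\eps kr^2\leq\eps E(\uu).$$
Consecutive repetitions do not affect $I$ or $E$. Using both orientations, we obtain $4|I(V,\uu)|+E(V\uu)\leq(1+\eps)E(\uu)$ for cycles of every length. By Proposition \ref{cayley}, $V/(1+\eps)$ is the Cayley transform of a cyclically monotone operator. Extend this operator to some $\partial f$. Then $(1+\eps)V_{\partial f}$ is the required field.
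\end{proof}

The next result is the central step. Its weights vary slowly with the logarithm of the distance to the data. This device is borrowed from Whitney and Lipschitz extension theory; see Fefferman's gentle partitions of unity \cite{F} and, for random averaging, Lee and Naor \cite{LN}. Here no function values are prescribed and a global potential need not exist, so we average the fields and not their potentials.

\begin{proposition}\label{glue}
Let $0<\eps\leq1$ and $m\geq d\,e^{72/\eps}$. Let $U\subseteq\R^d$ be finite and nonempty, and let $V:U\to\R^d$ be $(m,1)$-admissible. Then $V$ has a $(1+2\eps)$-Lipschitz extension $W:\R^d\to\R^d$ whose Jacobian satisfies, in the operator norm,
$$\|DW-DW^\top\|\leq2\eps\quad\mbox{almost everywhere}.$$
\end{proposition}

\begin{proof}
Put $H=24/\eps$ and $M=2\sqrt d\,e^H$.

\emph{Local fields.} For $\tau\in\R$ let $U_\tau$ be a maximal subset of $U$ whose distinct points are at distance at least $e^{\lfloor\tau\rfloor}$, chosen so as to depend only on $\lfloor\tau\rfloor$. Every point of $U$ is within distance $e^\tau$ of $U_\tau$. For $\alpha=(\tau,z)\in\R\times\R^d$ put
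$$Z_\alpha=U_\tau\cap B(z,2Me^\tau).$$
With $r=e^{\tau-1}$ and $R=4Me^\tau$ we have, since $H\geq24$,
$$1+\frac{10R^2}{\eps r^2}=1+\frac{640e^2}{24}Hd\,e^{2H}\leq200Hd\,e^{2H}\leq d\,e^{3H}\leq m .$$
Lemma \ref{net} gives a $(1+\eps)$-Lipschitz gradient field $\Phi_\alpha$ equal to $V$ on $Z_\alpha$; take $\Phi_\alpha=0$ if $Z_\alpha$ is empty. We let $\Phi_\alpha$ depend only on the set $Z_\alpha$. Then only finitely many fields occur, and their dependence on $\alpha$ is Borel.

\emph{Averaging.} For $x\notin U$ let $\rho(x)$ be the distance from $x$ to $U$, let $\bar x\in U$ be a nearest point, and let
$$\Lambda_x=[\log\rho(x)-H,\ \log\rho(x)].$$
Let $\pi_x$ be the law of $(\tau,z)$ when $\tau$ is uniform on $\Lambda_x$ and, given $\tau$, the point $z$ is uniform on $B(x,Me^\tau)$. Define
$$\Phi^x=\int\Phi_\alpha\,d\pi_x(\alpha),\qquad W(x)=\Phi^x(x)\ \mbox{ for }x\notin U,\qquad W=V\ \mbox{ on }U.$$
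For fixed $x$, the map $\Phi^x$ is a $(1+\eps)$-Lipschitz gradient field, being a finite convex combination of such fields.

Let $\alpha=(\tau,z)$ be in the support of $\pi_x$. Choose $p\in U_\tau$ with $\|p-\bar x\|\leq e^\tau\leq\rho(x)$. Then $\|p-x\|\leq2\rho(x)\leq Me^\tau$, so $p\in Z_\alpha$ and $\Phi_\alpha(p)=Vp$. Consequently,
\begin{equation}\label{near}
\|\Phi_\alpha(x)-V\bar x\|\leq2\|x-p\|+\|p-\bar x\|\leq5\rho(x).
\end{equation}
In particular, $W$ is continuous at the points of $U$.

\emph{Variation of the weights.} Fix $x\notin U$ and let $h=\|y-x\|\leq\rho(x)/8$. If $\omega_d$ is the volume of the unit ball, then the symmetric difference of $B(x,s)$ and $B(y,s)$ has volume at most $2\omega_{d-1}s^{d-1}h$. By the Cauchy--Schwarz inequality,
$$2\omega_{d-1}=\int_{\mathbb S^{d-1}}|\xi_1|\,d\xi\leq\sqrt d\,\omega_d .$$
Hence the $L^1$ distance between the densities of $\pi_y$ and $\pi_x$ satisfies
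\begin{align}
\|\pi_y-\pi_x\|_1&\leq\frac2H\big|\log\rho(y)-\log\rho(x)\big|+\frac1H\int_{\Lambda_x}\frac{\sqrt d\,h}{Me^\tau}\,d\tau\nonumber\\
&\leq\Big(\frac{16}7+\frac12\Big)\frac{h}{H\rho(x)}\leq\frac{3h}{H\rho(x)}.\label{tv}
\end{align}
By \eqref{near}, the quantity $\|\Phi_\alpha(y)-V\bar x\|$ is at most $5\rho(x)+2h$ on the support of $\pi_x$. On the support of $\pi_y$ it is at most
$$5\rho(y)+\|\bar y-\bar x\|\leq6\rho(y)+h+\rho(x).$$
Both bounds are at most $8\rho(x)$. Since $\pi_x$ and $\pi_y$ have equal mass,
$$W(y)-\Phi^x(y)=\int\big(\Phi_\alpha(y)-V\bar x\big)\,d(\pi_y-\pi_x)(\alpha),$$
and \eqref{tv} gives
\begin{equation}\label{key}
\|W(y)-\Phi^x(y)\|\leq\eps\|y-x\|\quad\mbox{whenever }\|y-x\|\leq\rho(x)/8 .
\end{equation}

\emph{Conclusion.} For such $x$ and $y$ we get $\|W(y)-W(x)\|\leq(1+2\eps)\|y-x\|$. Thus $W$ is $(1+2\eps)$-Lipschitz on every closed segment that avoids $U$. As $U$ is finite and $W$ is continuous, it is $(1+2\eps)$-Lipschitz on $\R^d$.

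By Rademacher's theorem $W$ is differentiable at almost every $x\notin U$. At such a point put $A=DW(x)$, and let $\xi,\xi'$ be orthonormal. The line integral of $W$ around the circle with centre $x$ and radius $h$ in the plane of $\xi,\xi'$ is
$$\pi h^2\langle(A-A^\top)\xi,\xi'\rangle+o(h^2).$$
The integral of the gradient field $\Phi^x$ vanishes, so by \eqref{key} this has absolute value at most $2\pi\eps h^2$ for small $h$. Letting $h\to0$ gives $\|A-A^\top\|\leq2\eps$.
\end{proof}

For the last step, integrating along the sides of a cycle is not enough, because it detects only the tangential increments of the field. We replace each side by two segments, as in the proof of the inequality of Wells \cite{W} for functions with Lipschitz gradient.

\begin{lemma}\label{curl}
Let $W:\R^d\to\R^d$ be $L$-Lipschitz with $\|DW-DW^\top\|\leq2\eps$ almost everywhere. Then $W$ is $(n,L+4n\eps)$-admissible for every $n\geq2$.
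\end{lemma}

\begin{proof}
Joining one vertex of a closed polygon $P$ of length $\ell$ to all its sides gives triangles of total area at most $\ell^2/4$. Stokes' theorem, applied to mollifications of $W$, yields
\begin{equation}\label{stokes}
\Big|\oint_PW\Big|\leq\frac{\eps\ell^2}2 .
\end{equation}
Given a cycle $\uu$ of $n$ points, put $a_i=u_{i+1}-u_i$ and $b_i=(Wu_{i+1}-Wu_i)/L$, so that $\|b_i\|\leq\|a_i\|$. Let $P$ go from $u_i$ to $u_{i+1}$ by the displacement $(a_i-b_i)/2$ followed by $(a_i+b_i)/2$. Compare $W$ with $Wu_i$ on the first segment and with $Wu_{i+1}$ on the second. The integral of $W$ over the two segments is at least
\begin{align*}
&\Big\langle Wu_i,\frac{a_i-b_i}2\Big\rangle+\Big\langle Wu_{i+1},\frac{a_i+b_i}2\Big\rangle-\frac L8\big(\|a_i-b_i\|^2+\|a_i+b_i\|^2\big)\\
&\qquad=\frac12\langle Wu_i+Wu_{i+1},a_i\rangle+\frac L4\big(\|b_i\|^2-\|a_i\|^2\big).
\end{align*}
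The polygon has $2n$ sides, so $\ell^2\leq n\sum_i(\|a_i\|^2+\|b_i\|^2)\leq2nE(\uu)$. Summing over $i$ and using \eqref{stokes}, we obtain
$$4I(W,\uu)+\frac1LE(W\uu)\leq(L+4n\eps)E(\uu).$$
The same holds for the reversed cycle, and \eqref{adm} follows with $L+4n\eps$ in place of $L$.
\end{proof}

We can now prove the main result. The operator in it may be set-valued and unbounded, and its domain is arbitrary.

\begin{theorem}\label{main}
Let $n\geq2$, $\lambda\in(0,1)$, and let $S:\R^d\rightrightarrows\R^d$ be $m$-monotone, where
$$m\geq d\exp(360n/\lambda).$$
Then $S_\lambda$ has a Minty extension of order $n$. It can be chosen single-valued, everywhere defined, Lipschitz and strongly monotone.
\end{theorem}

\begin{proof}
The map $V_S$ is $(m,1)$-admissible on its domain $U$. Choose increasing nonempty finite sets $U_k\subseteq U$ whose union is dense in $U$, and put $\eps=\lambda/(5n)$. By Proposition \ref{glue} and Lemma \ref{curl}, the restriction of $V_S$ to $U_k$ has an $(n,1+(4n+2)\eps)$-admissible extension $W_k:\R^d\to\R^d$. Note that $(4n+2)\eps\leq\lambda$.

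By the Arzel\`a--Ascoli theorem, a subsequence of $(W_k)$ converges locally uniformly to an $(n,1+\lambda)$-admissible map $W$. By continuity $W=V_S$ on $U$. Hence $(1-\lambda)W$ is an $(n,1-\lambda^2)$-admissible extension of $V_{S_\lambda}$ to $\R^d$. By Proposition \ref{cayley} and Minty's theorem, it is the Cayley transform $V_T$ of a Minty extension $T$ of order $n$ of $S_\lambda$.

Since $V_T$ has Lipschitz constant less than $1$, the maps $(\Id\pm V_T)/2$ are bi-Lipschitz bijections of $\R^d$. Thus $T$ is single-valued, everywhere defined and Lipschitz. Strong monotonicity follows from \eqref{identity} with $n=2$.
\end{proof}

For nondegenerate maps the operator itself can be extended.

\begin{theorem}\label{exact}
Let $D\subseteq\R^d$ be any nonempty set, $0<\mu\leq L$ and $n\geq2$. Let $S:D\to\R^d$ be $L$-Lipschitz and suppose that $S-\mu\Id$ is $m$-monotone, where
$$m\geq d\exp(720nL/\mu).$$
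Then $S$ extends to a Lipschitz, strongly monotone and $n$-monotone map $T:\R^d\to\R^d$, which is a Minty extension of order $n$.
\end{theorem}

\begin{proof}
After dividing $S$ by $L$ we may assume that $L=1$. Take a cycle $\xx$ of $m$ points in $D$ and let $u_i=x_i+Sx_i$, so that $E(\uu)\leq4E(\xx)$. By hypothesis,
$$\sum_i\langle Sx_i,x_{i+1}-x_i\rangle\leq\mu\sum_i\langle x_i,x_{i+1}-x_i\rangle=-\frac\mu2E(\xx)\leq-\frac\mu8E(\uu).$$
Put $\theta=1-\mu/2$. Applying \eqref{identity} in both orientations gives
$$4|I(V_S,\uu)|+E(V_S\uu)\leq(1-\mu)E(\uu)\leq\theta^2E(\uu).$$
Dividing by $\theta\leq1$ shows that $V_S$ is $(m,\theta)$-admissible. By Proposition \ref{cayley}, $S=Q_{\mu/2}$ for an $m$-monotone operator $Q$. Theorem \ref{main} applies to $Q$ with $\lambda=\mu/2$.
\end{proof}

\begin{remark}\rm
Let $B:\R^d\to\R^d$ be linear and monotone. In Theorem \ref{exact} the map $T+B$ is continuous and strongly monotone, hence bijective. With $x_w=(T+B)^{-1}w$, the set
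$$G(S)\cup\{(x_w,w-Bx_w):w\in\R^d\}$$
is $n$-monotone. So points of the form considered in \cite{BW1,BC} can be added for all $w$ at once. Unlike in those papers, $x_w$ is not required to lie in $\cl\co D$.
\end{remark}

\section{Optimality results}

\subsection{The logarithmic loss}

The exponential bound above arose from averaging over about $n$ scales. We now show that it belongs to the problem when $d\geq3$.

We use a theorem of Assouad \cite[Section 4]{A}: for $0<p<1$ and an integer $k>1/p$, the interval $[0,1]$ with the metric $|s-t|^p$ admits a bi-Lipschitz embedding into $\R^k$. Take $p=1/2$ and $k=3$, and rescale. We obtain an absolute constant $a\in(0,1]$ such that for every $N$ there are points $u_0,\dots,u_N\in\R^3$ with
\begin{equation}\label{snow}
a|i-j|\leq\|u_i-u_j\|^2\leq|i-j|\qquad(0\leq i,j\leq N).
\end{equation}
We also need a dyadic estimate familiar from the theory of the Young integral \cite{Y}.

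\begin{lemma}\label{young}
Let $\omega$ be an antisymmetric real function on $\{0,\dots,N\}^2$ such that
$$|\omega(i,j)+\omega(j,k)+\omega(k,i)|\leq\eta\,(|i-j|+|j-k|)\quad\mbox{for all }i,j,k.$$
Then every sequence $i_0,\dots,i_{2^p}$ satisfies
$$\Big|\sum_{r<2^p}\omega(i_r,i_{r+1})-\omega(i_0,i_{2^p})\Big|\leq p\,\eta\sum_{r<2^p}|i_{r+1}-i_r| .$$
\end{lemma}

\begin{proof}
Deleting the terms $i_r$ with $r$ odd changes the sum of $\omega$ along the sequence by at most $\eta\sum_r|i_{r+1}-i_r|$. It does not increase $\sum_r|i_{r+1}-i_r|$. Do this $p$ times.
\end{proof}

\begin{theorem}\label{sharp}
There is an absolute constant $C$ with the following property. For all $d\geq3$ and $m\geq2$ there are a finite set $D\subseteq\R^d$ and a $\frac32$-Lipschitz map $S:D\to\R^d$ such that $S-\frac12\Id$ is $m$-monotone, but no $S_\lambda$ with $0\leq\lambda\leq\frac12$ has a Minty extension of order greater than $C\log m$.
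\end{theorem}

\begin{proof}
Put $p=\lceil\log_2m\rceil$ and $\beta=a/(112p)$. Choose an integer $K$ with
\begin{equation}\label{K}
a\beta K/8\geq5\beta+1 ,
\end{equation}
let $N=2^K$, and take points $u_0,\dots,u_N\in\R^3\subseteq\R^d$ satisfying \eqref{snow}. Set $u_i=u_0$ for $i<0$ and $u_i=u_N$ for $i>N$. The upper bound in \eqref{snow} then holds for all $i,j\in\Z$.

\emph{A field that circulates at every scale.} For $h\in\{1,2,4,\dots,2^{K-1}\}$ define
$$w_i^h=\frac1h\sum_{r=0}^{h-1}(u_{i-r+h}-u_{i-r}),\qquad w_i=\sum_hw_i^h .$$
We have $\|w_i^h\|\leq\sqrt h$ and
$$\|w_{i+1}^h-w_i^h\|=\frac1h\|u_{i+1+h}-2u_{i+1}+u_{i+1-h}\|\leq\frac2{\sqrt h}.$$
Summing geometric series gives
\begin{equation}\label{holder}
\|w_i\|\leq3\sqrt N,\qquad\|w_i-w_j\|\leq\sum_h\min\Big\{2\sqrt h,\frac{2|i-j|}{\sqrt h}\Big\}\leq14\sqrt{|i-j|}.
\end{equation}
On the other hand, for each of the $K$ values of $h$,
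$$\sum_{i=0}^{N-1}\langle w_i^h,u_{i+1}-u_i\rangle=\frac1h\sum_{j\in\Z}\|u_{j+h}-u_j\|^2\geq a(N-h+1)\geq\frac{aN}2 .$$
Define $Vu_i=\beta w_i$ for $0\leq i\leq N$, and consider the cycle $\uu_*=(u_0,\dots,u_N)$. By \eqref{holder}, replacing $w_i$ by $(w_i+w_{i+1})/2$ in $\sum_{i<N}\langle w_i,u_{i+1}-u_i\rangle$ costs at most $7N$. The closing step from $u_N$ to $u_0$ costs at most $3N$. Therefore
\begin{equation}\label{big}
I(V,\uu_*)\geq\beta\Big(\frac{aK}2-10\Big)N>0,\qquad E(\uu_*)\leq2N .
\end{equation}

\emph{Short cycles.} Let $\omega(i,j)=\frac12\langle w_i+w_j,u_j-u_i\rangle$. Then
$$\omega(i,j)+\omega(j,k)+\omega(k,i)=\frac12\big(\langle w_j-w_i,u_k-u_j\rangle-\langle w_k-w_j,u_j-u_i\rangle\big).$$
This has absolute value at most $14\sqrt{|i-j|\,|j-k|}$, so Lemma \ref{young} applies with $\eta=7$. By repeating a point, any cycle $\uu$ of $m$ points becomes a closed sequence of $2^p$ steps. Using the lower bound in \eqref{snow}, we get
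$$4|I(V,\uu)|\leq\frac{28p\beta}aE(\uu)=\frac14E(\uu).$$
Moreover, $V$ has Lipschitz constant at most $14\beta/\sqrt a\leq1/8$.

Let $S$ be the operator with $V_S=V$. The norms of the increments of $x=(u+Vu)/2$ and of $x^*=(u-Vu)/2$ lie between $7/16$ and $9/16$ times those of $u$. So $S$ is single-valued and $\frac97$-Lipschitz. By \eqref{identity}, every cycle $\xx$ of $m$ points in $D=D(S)$ satisfies
$$\sum_i\langle Sx_i,x_{i+1}-x_i\rangle\leq-\frac18\cdot\frac{47}{64}E(\uu)\leq-\frac{47}{162}E(\xx)\leq-\frac14E(\xx).$$
This says that $S-\frac12\Id$ is $m$-monotone.

\emph{Extensions.} Suppose that $S_\lambda$, with $0\leq\lambda\leq\frac12$, has a Minty extension of order $n\geq3$. Its Cayley transform $W:\R^d\to\R^d$ is $(n,1)$-admissible and extends $(1-\lambda)V$. Since $W$ is nonexpansive, its integral around the polygon through any cycle $\uu$ satisfies
\begin{equation}\label{trap}
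\Big|\oint_{\uu}W-I(W,\uu)\Big|\leq\frac12E(\uu).
\end{equation}
Divide each side of the triangle $u_i,u_j,u_k$ into $\lfloor n/3\rfloor\geq n/5$ equal parts. This gives a cycle $\uu$ of at most $n$ points with $E(\uu)\leq\frac{10}n(|i-j|+|j-k|)$. By \eqref{adm} and \eqref{trap}, the integral of $W$ around the triangle has absolute value at most $\frac34E(\uu)$.

Hence Lemma \ref{young} applies, with $\eta=8/n$, to the integrals of $W$ along the segments $[u_i,u_j]$. For the sequence $0,1,\dots,N$ it gives $|\oint_{\uu_*}W|\leq8KN/n$. Combining this with \eqref{big} and \eqref{trap}, we find
$$\frac\beta2\Big(\frac{aK}2-10\Big)\leq\frac{8K}n+1 .$$
By \eqref{K} it follows that $a\beta/8\leq8/n$. Thus $n\leq7168\,a^{-2}\lceil\log_2m\rceil$.
\end{proof}

\begin{remark}\rm
Let $n_*(d,\kappa,m)$ be the largest $n$ with the following property: every $L$-Lipschitz map $S$ from a subset of $\R^d$ to $\R^d$ for which $S-(L/\kappa)\Id$ is $m$-monotone has a Minty extension of order $n$. For $d\geq3$ and $\kappa\geq3$, Theorems \ref{exact} and \ref{sharp} give
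$$\Big\lfloor\frac{\log(m/d)}{720\,\kappa}\Big\rfloor\leq n_*(d,\kappa,m)\leq C\log m .$$
Likewise, the logarithmic order in Theorem \ref{main} is optimal for fixed $d\geq3$ and $\lambda\in(0,\frac12]$.
\end{remark}

\subsection{Degenerate operators}

We finally show that Theorem \ref{main} has no analogue for $\lambda=0$. In this subsection $X$ is any real Banach space. The first step is to find a cone with vertex in the domain whose interior misses the domain near the vertex and meets it further away in many directions.

\begin{lemma}\label{cone}
Let $D\subseteq X$ be closed and infinite, and neither convex nor contained in a line. Let $m\geq2$. After a translation of $D$ we have $0\in D$, and there are $t\in X^*$, a continuous seminorm $\gamma$, a number $\tau>0$ and pairwise linearly independent points $q_1,\dots,q_m\in D$ such that
\begin{equation}\label{empty}
\gamma(q_j)<t(q_j)\ \mbox{ for all }j,\qquad\gamma(x)\geq t(x)\ \mbox{ for all }x\in D\mbox{ with }t(x)<\tau .
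\end{equation}
If $X$ is finite dimensional, $\gamma$ can be chosen to be a maximum of finitely many linear functionals.
\end{lemma}

\begin{proof}
As $D$ is closed and not convex, after a translation there is $b$ with $0,b\in D$ and $b/2\notin D$. Choose $t\in X^*$ with $t(b)=1$, and put $\gamma(x)=M\|x-t(x)b\|$ and $K=\{\gamma\leq t\}$. For large $M$ the section $K\cap\{t=\frac12\}$ is so close to $b/2$ that it misses $D$.

On the convex cone $K$ we have $\|x\|\leq(\|b\|+1/M)\,t(x)$. Apply Ekeland's principle (see \cite{P}) to $-t$ on the closed set $F=D\cap K\cap\{t\leq\frac12\}$. It gives $c\in F$ with $F\cap(c+K)=\{c\}$. Put $\tau=\frac12-t(c)>0$. No $x\in D$ satisfies $\gamma(x-c)<t(x-c)<\tau$, since it would be a second point of $F\cap(c+K)$. Also,
$$\gamma(b-c)=\gamma(c)\leq t(c)<\tfrac12<t(b-c),$$
so $b$ lies in the open cone $c+\{\gamma<t\}$. If the part of $D$ in this cone is not covered by finitely many lines through $c$, we move $c$ to the origin and are done.

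Otherwise $b$ is \emph{thin}, by which we mean that its intersection with $D$ is contained in a line for some neighbourhood of $b$. We claim that there is a thin point of $D$ such that finitely many lines through it never cover $D$. If $b$ is not such a point, then $D$ lies in finitely many lines through $b$, and one of them, $\Lambda$, contains infinitely many points of $D$. Any point of $D\setminus\Lambda$ is then thin and is joined to the points of $D\cap\Lambda$ by distinct lines. This proves the claim.

Move such a point to the origin, and choose $r>0$ and $e\in X$ with $D\cap B(0,r)\subseteq\R e$. Take $2m$ pairwise linearly independent points in $D\setminus\R e$, and a new $t\in X^*$ that vanishes at $e$ and at none of these points. After a change of sign, $t$ is positive at $m$ of them, say $q_1,\dots,q_m$. For small $\delta>0$, \eqref{empty} holds with $\gamma=\delta\|\cdot\|$ and $\tau=\delta r$. Indeed, if $x\in D$ and $\gamma(x)<t(x)<\tau$, then $\|x\|<r$, so $t(x)=0$, which is impossible.

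For the last assertion, carry out the proof with an equivalent polyhedral norm.
\end{proof}

\begin{theorem}\label{domains}
Let $D\subseteq X$ be closed and infinite, and neither convex nor contained in a line. For every $m\geq2$ there is a bounded $m$-monotone map $S:D\to X^*$ with no paramonotone extension. In particular, $S$ has no Minty extension of order $3$. If $X$ is finite dimensional, $S$ can be chosen with finite range.
\end{theorem}

\begin{proof}
Take the data of Lemma \ref{cone} and put $q_0=0$. The functionals $s\in X^*$ with $\gamma(q_j)<s(q_j)<t(q_j)$ for $1\leq j\leq m$ form an open set, which contains $\theta t$ for $\theta<1$ close to $1$. The vectors $q_j/t(q_j)$ are distinct, so we can choose $s$ in this set such that the numbers $\sigma_j=s(q_j)/t(q_j)$ are distinct. Relabel so that $1>\sigma_1>\dots>\sigma_m>0$.

\emph{Construction.} Choose $\eps>0$ with $\eps\leq s(q_m)$ and $2\eps\leq\tau(\sigma_j-\sigma_{j+1})$ for all $j<m$. Put $\alpha_j=\sigma_j$ for $j<m$ and $\alpha_m=\sigma_m-\eps/t(q_m)$. All these numbers lie in $[0,1]$. Define the continuous convex functions
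$$\psi=\max\{s,\gamma\},\qquad g_j=\psi-\alpha_jt\quad(j<m),\qquad g_m=\psi-\alpha_mt-\eps .$$
Then $g_j(q_j)=0$ for $1\leq j\leq m$, and
\begin{equation}\label{far}
g_{j+1}\geq g_j+\eps\quad\mbox{on }\{t\geq\tau\}.
\end{equation}
By \eqref{empty} we have $\psi\geq\max\{t,0\}$ on $D\cap\{t<\tau\}$. Therefore
\begin{equation}\label{close}
g_j\geq0\ \ (j<m)\quad\mbox{and}\quad g_m\geq-\eps\quad\mbox{on }D\cap\{t<\tau\}.
\end{equation}
By \eqref{far} the sets
$$A_j=\{x\in D:t(x)\geq\tau,\ g_j(x)\leq0\},\qquad1\leq j\leq m,$$
are decreasing. The \emph{level} of $x\in D$ is the number of these sets that contain it. By \eqref{empty} and \eqref{far}, $q_k$ has level $k$ for $0\leq k\leq m$.

Choose $\psi'(x)\in\partial\psi(x)$, with $\psi'(x)=s$ whenever $\psi(x)=s(x)$. On $A_j$ put $f_j=0$ and $S_j=0$. On $D\setminus A_j$ put $f_j=g_j$ and $S_j=\psi'-\alpha_jt$. Define
$$S=S_1+\dots+S_m .$$
This map is bounded because $\psi$ is Lipschitz. In finite dimensions $\psi$ can be taken to be a maximum of finitely many linear functionals. Choosing $\psi'$ among them makes the range of $S$ finite.

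\emph{The map $S$ is $m$-monotone.} For $x,y\in D$ let
$$\delta_j(x,y)=f_j(y)-f_j(x)-\langle S_jx,y-x\rangle,\qquad\delta=\delta_1+\dots+\delta_m .$$
We have to show that the sum of $\delta$ along any cycle of $m$ points is nonnegative.

If $x\notin A_j$, then $S_jx\in\partial g_j(x)$, so $\delta_j(x,y)\geq f_j(y)-g_j(y)\geq0$. If in addition $j<m$ and $y\in A_{j+1}$, then \eqref{far} improves this to $\delta_j(x,y)\geq\eps$. If $x\in A_j$, then $\delta_j(x,y)=f_j(y)$. By \eqref{close} this is nonnegative unless $j=m$ and $t(y)<\tau$, and in that case it is at least $-\eps$.

Thus a step with $\delta<0$ goes from level $m$ to level $0$ and has $\delta\geq-\eps$, while a step that raises the level by at least two has $\delta\geq\eps$. In a cycle of $m$ points, at most $m-1$ steps lie between a negative step and the next negative step, which may be the same one. They lead from level $0$ to level $m$, so one of them raises the level by at least two. Each negative step is therefore compensated by a positive step of its own.

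\emph{There is no paramonotone extension.} For $0\leq k\leq m$ we have $\psi'(q_k)=s$, so $v_k:=Sq_k=\sum_{j>k}(s-\alpha_jt)$. Hence
$$\langle v_{k-1}-v_k,q_0-q_k\rangle=\alpha_kt(q_k)-s(q_k)=\begin{cases}0,&1\leq k<m,\\-\eps,&k=m.\end{cases}$$
Let $T$ be a paramonotone operator whose graph contains all the pairs $(q_k,v_k)$. Starting from $(q_0,v_0)$, we obtain successively $(q_0,v_1),\dots,(q_0,v_{m-1})\in G(T)$. The last of these pairs and $(q_m,v_m)$ violate monotonicity.
\end{proof}

\begin{remark}\rm
(i) Let $D$ be an infinite closed subset of a Hilbert space and let $m\geq n\geq3$. Then every $m$-monotone operator with domain $D$ has a Minty extension of order $n$ if and only if $D$ is convex or contained in a line. Necessity is Theorem \ref{domains}. Sufficiency follows from Remark \ref{convex} and from the fact that a monotone operator with domain in a line is cyclically monotone.

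(ii) The dependence on $L/\mu$ in Theorem \ref{exact} cannot be removed, even for $d=2$ and $n=3$. Restrict a planar example $S$ from Theorem \ref{domains} to the $m+1$ points $q_k$, and consider $S+\mu\Id$. If these maps had Minty extensions of order $3$ for a sequence $\mu\downarrow0$, a subsequence of their Cayley transforms would converge to the Cayley transform of such an extension of the restriction. The last step of the proof excludes this.

(iii) Ashlagi, Braverman, Hassidim and Monderer \cite{ABHM} proved that a subset of $\R^d$ that is not collinear and has nonconvex closure carries a monotone map with finite range that is not cyclically monotone. The maps in Theorem \ref{domains} are not cyclically monotone, by Rockafellar's theorem. So for infinite closed sets their result remains true with $m$-monotonicity, for any $m$, in place of monotonicity.
\end{remark}

\section{Conclusions and further research}

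In $\R^d$, cyclic monotonicity of high order survives in a suitable maximal monotone extension, whatever the domain, provided that the operator is nondegenerate in the sense of Theorem \ref{exact} or is first averaged with the identity. For fixed $d\geq3$ and $L/\mu\geq3$, the order that survives is $\log m$ up to constant factors. For general operators in dimension at least two, no order beyond monotonicity can be guaranteed.

We have not determined the optimal loss in the plane. Theorems \ref{main} and \ref{exact} apply there, but the proof of Theorem \ref{sharp} uses a snowflake curve in $\R^3$, and it would be interesting to know whether a power of $m$ can replace $\log m$ when $d=2$. We also make no claim of optimality for the dependence on $d$, $\lambda$ and $L/\mu$. A natural next question is how fast the least $m$ for which Theorem \ref{main} holds with $n=3$ grows as $\lambda\downarrow0$.

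\end{document}
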